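# Density Downweighting under Shift Contamination: The Optimal Divergence and the Cost of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum Bregman divergence estimator is determined by the weight it gives to an observation as a function of the model density. Roy, Chakraborty, Bhadra and Basu proposed weights which vanish faster than those of the density power divergence. In their simulations these did well against outliers drawn from a shifted copy of the model. We ask which weight is best against such outliers. For the normal mean in $d$ dimensions, we find the unique weight minimizing the asymptotic variance under a bound $b$ on the sensitivity to shifts. It is explicit and has a finite rejection point. Its variance grows exponentially in $d$, and we obtain the exact asymptotic form. The logarithmic divergence of Roy et al. can come within a constant factor of this optimum, while the density power divergence misses it by an exponential factor. The exponential growth is caused by convexity of the generator: over all influence functions, the least variance is $\exp\{(3\pi/8+o(1))\,d^{1/3}b^{-4/3}\}$.

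## 1 Introduction

Robust estimators give up some efficiency at the model in return for stability under contamination. In minimum divergence inference, this exchange is governed by the choice of the divergence. The density power divergence (DPD) of [1] multiplies the score by a power of the model density, and other Bregman divergences use other functions of the density. See, for example, [13], [14] and [17].

Roy, Chakraborty, Bhadra and Basu [17] argue that the weight should vanish faster than that of the DPD, and construct the logarithmic $\phi$-DPD (L$\phi$DPD) for this purpose. Classical optimality theory points the other way. Hampel's problem, which minimizes the variance under a bound on the sensitivity to point masses, is solved for the normal mean by Huber's weight [8]. That weight decays more slowly than every power of the density. However, the outliers in [17] are not point masses. The simulations there draw them from $N(5,1)$, and the breakdown theorem limits how concentrated they may be. This suggests a question: *which downweighting is optimal when the outliers carry the same noise as the good data, and how close to it are the DPD and the L$\phi$DPD?*

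We have not found this question in the literature. For arbitrary contamination, constrained problems of this type are solved in [8], [12] and [20], and we use their Lagrangian method. Roy, Basu, Ghosh and Basu [18] optimize over a different class of divergences, under a breakdown constraint. Fisher information is minimized over mixture neighbourhoods in [2]. Rocke and Woodruff [16] stress the importance of shift outliers, and Rocke [15] recommends weights that fall steeply near a threshold in high dimensions.

The work on shift contamination in [5], [6], [7] and [11] concerns rates of estimation and sample complexity. The closest calculation to ours is that of Diakonikolas, Iakovidis, Kane and Pittas [7]. They use Gaussian weights, that is, DPD weights, and note that the weighted moments are dimension free at a sampling cost exponential in $d$.

In this paper we solve Hampel's problem for shift contamination over Bregman divergences in every dimension (Theorem 2). We compare the solution with the DPD and the L$\phi$DPD, also in terms of maximum bias at every contamination level below $1/2$ (Theorems 1 and 3). Finally we find the sharp growth exponent when all influence functions are allowed (Theorem 4). The proofs are collected in Section 7.

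## 2 The Bregman Divergence under the Location Model

Let $f_\theta$ be the $N(\theta,I_d)$ density and let $B$ be convex. The Bregman divergence between a density $h$ and $f_\theta$ is
$$\int\{B(h)-B(f_\theta)-(h-f_\theta)B'(f_\theta)\}.$$
In a location model, minimizing it amounts to maximizing $E\,B'(f_\theta(X))$. The estimating equation is $\sum_i(X_i-\theta)W(|X_i-\theta|^2/2)=0$, where
$$W(u)=yB''(y),\qquad y=(2\pi)^{-d/2}e^{-u}.$$
By a *weight* we mean a bounded, continuous, integrable function $W\ge0$ on $[0,\infty)$ which is not identically zero. Nonnegativity expresses the convexity of $B$, and integrability says that $B'(0+)$ is finite. Every weight arises from a convex $B$. Proportional weights give the same estimator.

Throughout, $Z\sim N(0,I_d)$, $m=d/2+1$, and $U$ has the gamma density $p_m(u)=u^{m-1}e^{-u}/\Gamma(m)$. With $(m)_k=m(m+1)\cdots(m+k-1)$, put
$$E_W Y=\frac{E[W(U)Y]}{EW(U)},\qquad \Lambda(z)=\sum_{k\ge0}\frac{z^k}{k!\,(m)_k}.$$
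For $z\ge 0$, comparison of coefficients gives $1\le\Lambda(z)\le\min(e^{z/m},e^{2\sqrt z})$.

Since $E[ZZ^Th(|Z|^2/2)]=E\,h(U)\,I_d$, the influence function at the model is $\psi_W(x)=xW(|x|^2/2)/EW(U)$. The asymptotic covariance matrix is $V(W)I_d$, where
$$V(W)=\frac{EW(U)^2}{\{EW(U)\}^2}.\tag{1}$$

Contamination by $N(\mu,I_d)$ in proportion $\epsilon$ produces the first order bias $\epsilon E\psi_W(Z+\mu)$. Let $s=|\mu|^2/2$. The average of $e^{\mu\cdot x}$ over the sphere $|x|^2=2u$ is $\sum_k(su)^k/\{k!(m-1)_k\}$. Differentiating in $\mu$, the average of $xe^{\mu\cdot x}$ is $\mu u\Lambda(su)/(m-1)$. Hence
$$E\psi_W(Z+\mu)=\mu\,G_W(s),\qquad G_W(s)=e^{-s}E_W\Lambda(sU).\tag{2}$$
We define the *shift influence curve* and the *shift sensitivity* by
$$g_W(r)=r\,G_W(r^2/2),\qquad b(W)=\sup_{r>0}g_W(r).$$

### 2.1 The DPD and the L$\phi$DPD

The DPD with parameter $\alpha>0$ has the weight $e^{-\alpha u}$. We mark its characteristics by the subscript $\alpha$, and write
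$$\rho=\frac1{1+\alpha},\qquad \tau=\frac{\alpha}{1+\alpha}.$$
From (1) and (2),
$$g_\alpha(r)=re^{-\tau r^2/2},\qquad b_\alpha=(e\tau)^{-1/2},\qquad V_\alpha=(1-\tau^2)^{-m}.\tag{3}$$
The maximum of $g_\alpha$ is at $r_\alpha=\tau^{-1/2}$.

The L$\phi$DPD has $B''(y)=\gamma^{-1}y^\beta\log(1+\gamma/y)$ with $0<\beta,\gamma\le1$. Writing $\gamma=(2\pi)^{-d/2}e^{-c}$, its weight is proportional to $\omega_\beta(u-c)$, where
$$\omega_\beta(x)=e^{-(1+\beta)x}\log(1+e^x).$$
Both weights are log-concave. For $\omega_\beta$ this reduces to the inequality $\log(1+e^x)\le e^x$.

### 2.2 The Maximum Bias

Consider the distributions
$$(1-\epsilon)N(0,I_d)+\epsilon\int N(\mu,I_d)\,dH(\mu),$$
where $H$ is an arbitrary probability measure. Let $M_W(\epsilon)$ be the supremum of $|\theta|$ over all $H$ and all global minimizers $\theta$ of the divergence.

**Theorem 1.** *Let $W$ be a log-concave weight and $0<\epsilon<1/2$. Let $t_W(\epsilon)$ be the smallest positive root of $g_W(t)=\epsilon\, b(W)/(1-\epsilon)$. Then the following hold.*

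*(a) $M_W(\epsilon)\le t_W(\epsilon)$, and $M_W(\epsilon)/\epsilon\to b(W)$ as $\epsilon\to0$.*

*(b) For the DPD, $M_\alpha(\epsilon)=t_\alpha(\epsilon)$. In particular its maximum bias does not depend on $d$.*

*(c) If $E_WU\le m\rho$, then $g_W\le g_\alpha$ on $(0,\infty)$, and $M_W(\epsilon)\le M_\alpha(\epsilon)$ for every $\epsilon<1/2$.*

Thus these estimators do not break down under shift contamination below $1/2$. By part (c), a single moment condition controls the whole bias curve.

## 3 The Optimal Divergence

We now minimize $V(W)$ subject to $b(W)\le b$.

**Theorem 2.** *Let $d\ge1$. Every weight has $b(W)>e^{-1/2}$. For every $b>e^{-1/2}$ there exist $r,c>0$ such that the weight*
$$W^*(u)=\big\{\Lambda(r^2c/2)-\Lambda(r^2u/2)\big\}_+\tag{4}$$
*satisfies $g_{W^*}(r)=b$ and $g_{W^*}'(r)=0$. This weight has $b(W^*)=b$. Up to a constant factor, it is the unique minimizer of $V(W)$ among weights with $b(W)\le b$.*

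We denote the minimum by $V_d^*(b)$. For $d=1$ we have $\Lambda(z)=\sinh(2\sqrt z)/(2\sqrt z)$, so for some $\kappa>0$ the optimal score function is
$$\psi^*(x)\propto\operatorname{sign}(x)\,\{|x|-\kappa\sinh(r|x|)\}_+ .$$

Although no monotonicity was imposed, $W^*$ is a nondecreasing function of the model density. It vanishes below the density level $(2\pi)^{-d/2}e^{-c}$, where the generator $B$ is linear. So the principle of stronger downweighting in [17] is correct for shift outliers, and the optimum carries it as far as complete rejection. No strictly convex generator is exactly optimal.

## 4 The L$\phi$DPD versus the DPD in High Dimensions

As $\alpha$ ranges over $(0,\infty)$, $b_\alpha$ ranges over all feasible sensitivities. Fix $\alpha$ and put
$$A_d=\sqrt{2\pi m}\,(\rho e^{\tau})^{-m}.$$
This grows exponentially, since $\rho=1-\tau<e^{-\tau}$.

**Theorem 3.** *As $d\to\infty$, the following hold.*

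*(a) $V_d^*(b_\alpha)\sim2\tau e^{-2-\rho/4}A_d$.*

*(b) Let $0<\alpha<2$ and $\max(0,\alpha-1)<\beta<\alpha/2$. Define*
$$I_j=\int_{\mathbb R}\omega_\beta(x)^je^{\alpha x}dx\quad(j=1,2),\qquad \bar x=\frac1{I_1}\int_{\mathbb R} x\,\omega_\beta(x)e^{\alpha x}dx.$$
*There are $\gamma_d\sim(2\pi)^{-d/2}e^{\bar x-m\rho}$ such that, for large $d$, the L$\phi$DPD weight $W$ with parameters $(\beta,\gamma_d)$ has $b(W)\le b_\alpha$ and $M_W(\epsilon)\le M_\alpha(\epsilon)$ for all $\epsilon<1/2$. Its variance satisfies*
$$V(W)\sim\rho e^{\alpha\bar x}I_2I_1^{-2}A_d.$$

*(c) There are $c_\alpha>0$ and $d_\alpha$ with the following property. If $d\ge d_\alpha$ and a weight $W$ has $M_W(\epsilon)\le M_\alpha(\epsilon)$ for even one $\epsilon\in(0,1/2)$, then $V(W)\ge c_\alpha A_d$.*

By (3),
$$\frac{V_\alpha}{A_d}=\frac1{\sqrt{2\pi m}}\Big(\frac{e^\tau}{1+\tau}\Big)^m .$$
So for every $\alpha<2$, which covers the usual range $\alpha\le1$, one L$\phi$DPD matches or improves the whole maximum bias curve of the DPD with exponentially smaller variance. By part (c), no weight meeting that bias requirement improves on it by more than a constant factor.

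The constant can be modest. For $\alpha=1/2$ and $\beta\downarrow0$ we have $I_1\to2\pi$, $\bar x\to2$ and $I_2\to\frac{8\pi}3(1-\log2)$. The limiting ratio of the variance in (b) to the optimum in (a) is then about $1.55$.

## 5 General Influence Functions

It remains to see whether the exponential growth, and the barrier $e^{-1/2}$, are due to the use of a convex generator. Let $\mathcal V_d(b)$ be the infimum of $d^{-1}E|\psi(Z)|^2$ over all square integrable $\psi:\mathbb R^d\to\mathbb R^d$ with
$$E\psi(Z)=0,\qquad E[\psi(Z)Z^T]=I_d,\qquad \sup_\mu|E\psi(Z+\mu)|\le b.\tag{5}$$
The first two conditions are the usual ones for the influence function of a regular asymptotically linear estimator.

**Theorem 4.** *For every $b>0$,*
$$\lim_{d\to\infty}\frac{\log\mathcal V_d(b)}{d^{1/3}}=\frac{3\pi}{8}\,b^{-4/3}.$$
*The infimum $\mathcal V_d(b)$ is unchanged if $\psi$ is restricted to the form $xW(|x|^2/2)$, with $W$ allowed to change sign.*

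Thus negative weights remove the barrier on $b$, and reduce the logarithm of the variance from order $d$ to order $d^{1/3}$.

The Fourier methods of [5] and [11] suggest the curve $g(r)=b\sin(r/b)$. By (10) below and Stirling's formula, it gives the constant $3/2$ in place of $3\pi/8$. The smaller constant comes from an obstacle problem in the complex plane, which we solve explicitly.

## 6 Summary

For the normal mean under shift contamination, the best Bregman divergence is given by (4) and rejects improbable observations outright. In high dimensions the L$\phi$DPD is optimal up to a constant factor over the usual range of tuning, and the DPD is exponentially worse. Every convex generator pays exponentially in $d$ for a fixed sensitivity, whereas general influence functions pay exponentially in $d^{1/3}$.

**Remark.** The covariance matrix is taken as known, and the sample size tends to infinity before $d$ does. The separation in Theorem 3 sets in slowly: $e^\tau/(1+\tau)$ is about $1.047$ at $\alpha=1/2$ and $1.099$ at $\alpha=1$.

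**Remark.** Theorem 4 concerns procedures whose variance and first order bias are described by an influence function. It does not restrict the sample complexity of other procedures. For instance, the estimator of [7] needs a sample size only nearly linear in $d$ at fixed accuracy.

## 7 Proof of Theorems

### Proof of Theorem 1

We use the following classical result [4, 10]. If $h\ge0$ is log-concave and integrable on $[0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty u^{p-1}h(u)\,du$ is log-concave on $[1,\infty)$.

**Lemma 1.** *Let $W$ be a log-concave weight. Then $g_W(r)\to0$ as $r\to\infty$, and there is $r_W>0$ with $g_W'>0$ on $[0,r_W)$ and $g'_W<0$ on $(r_W,\infty)$. If $E_WU\le m\rho$, then $g_W/g_\alpha$ is nonincreasing.*

*Proof.* The weight decays exponentially, so $\psi_W$ is bounded and vanishes at infinity. Hence $g_W(r)\to0$.

Put $a_k=E_WU^k/(m)_k$, so that $G_W(s)=e^{-s}\sum a_ks^k/k!$. By the quoted result with $h(u)=W(u)e^{-u}$, the ratios $a_k/a_{k-1}$ are nonincreasing. With $s=r^2/2$,
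$$e^sg_W'(r)=1+\sum_{k\ge1}\{(2k+1)a_k-2ka_{k-1}\}\frac{s^k}{k!}.$$
The $k$th coefficient has the sign of $(1+\frac1{2k})a_k/a_{k-1}-1$, which decreases in $k$. Since $g_W$ is not increasing, there is a first index $k_0$ with a negative coefficient. The series divided by $s^{k_0}$ is then strictly decreasing. This gives the sign pattern of $g_W'$.

If $a_1\le\rho$, then $a_{k+1}\le\rho a_k$ for all $k$. Therefore $g_W/g_\alpha=e^{-\rho s}\sum a_ks^k/k!$ has a nonpositive derivative. ∎

For any weight, $B'(y)-B'(0+)=\int_u^\infty W$. By (2), the minimizers of the divergence are therefore the maximizers of
$$Q(\theta)=(1-\epsilon)R(|\theta|)+\epsilon\int R(|\theta-\mu|)\,dH(\mu),\qquad R(r)=\int_r^\infty g_W.$$
They exist, because $Q$ is positive, continuous and vanishes at infinity.

**Lemma 2.** *Let $W$ be any weight and $0<\epsilon<1/2$. If $g_W/g_\alpha$ is nondecreasing on $(0,2r_\alpha]$, then $M_W(\epsilon)\ge t_\alpha(\epsilon)$. If it is strictly increasing there, the inequality is strict.*

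*Proof.* Write $t_\alpha=t_\alpha(\epsilon)$, so that $t_\alpha<r_\alpha$. Let $H$ be the point mass at $\mu$, where $|\mu|=\ell=t_\alpha+r_\alpha$. Since $G_W>0$, every critical point of $Q$ has the form $t\mu/\ell$ with $0<t<\ell$ and
$$g_W(\ell-t)/g_W(t)=(1-\epsilon)/\epsilon.$$

The function $g_\alpha(\ell-t)/g_\alpha(t)$ takes this value at $t_\alpha$. Its logarithmic derivative is $\ell\{\tau-1/(t(\ell-t))\}$. This is negative on $(0,t_\alpha]$, because there $t(\ell-t)\le t_\alpha r_\alpha<1/\tau$. So for $t\le t_\alpha$,
$$\frac{g_W(\ell-t)}{g_W(t)}\ge\frac{g_\alpha(\ell-t)}{g_\alpha(t)}\ge\frac{1-\epsilon}\epsilon .$$
The second inequality is strict if $t<t_\alpha$. The first is strict if $g_W/g_\alpha$ is strictly increasing. Both assertions follow. ∎

(a) Suppose that a maximizer $\theta$ has $t=|\theta|>r_W$. Choose $t'\in(0,r_W)$ with $g_W(t')=g_W(t)$, and put $\Delta=\int_{t'}^tg_W$. The interval $[t',t]$ is an upper level set of $g_W$. Hence the integral of $g_W$ over any interval in $[0,\infty)$ of length at most $t-t'$ is at most $\Delta$. By the triangle inequality,
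$$Q(t'\theta/t)-Q(\theta)\ge(1-\epsilon)\Delta-\epsilon\Delta>0,$$
a contradiction. Thus $|\theta|\le r_W$.

The equation $\nabla Q(\theta)=0$ gives $(1-\epsilon)g_W(|\theta|)\le\epsilon b(W)$, so $|\theta|\le t_W(\epsilon)$. Since $g_W'(0)=1$, we have $t_W(\epsilon)\sim\epsilon b(W)$. For a point mass $H$ at distance $r_W$, the maximizers tend to $0$ with $\epsilon$ and satisfy $(1-\epsilon)g_W(|\theta|)=\epsilon g_W(|\mu-\theta|)$. So they have $|\theta|\sim\epsilon b(W)$.

(b) Combine (a) with Lemma 2.

(c) By Lemma 1, $g_W/g_\alpha$ is nonincreasing, with limit $1$ at the origin. Hence $g_W\le g_\alpha$ and $r_W\le r_\alpha$. For $t=t_W(\epsilon)<r_W$,
$$\frac\epsilon{1-\epsilon}=\frac{g_W(t)}{g_W(r_W)}\ge\frac{g_\alpha(t)}{g_\alpha(r_W)}\ge\frac{g_\alpha(t)}{b_\alpha}.$$
As $t<r_\alpha$, this gives $t\le t_\alpha(\epsilon)$. Now apply (a) and (b). ∎

### Proof of Theorem 2

The first assertion follows from $g_W(1)=e^{-1/2}E_W\Lambda(U/2)>e^{-1/2}$.

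*Existence.* Denote the weight (4) by $W_{r,c}$. It is concave on its support $[0,c]$, so Lemma 1 applies. Put $s=r^2/2$, $Y=\Lambda(sU)$ and $\lambda=\Lambda(sc)$. Then
$$g_{W_{r,c}}(r)=re^{-s}\,\frac{E[Y(\lambda-Y)_+]}{E(\lambda-Y)_+}.$$
The derivative of the fraction in $\lambda$ is a positive multiple of $\operatorname{Var}(Y\mid Y<\lambda)$. Also $EY=e^s$ and $EY^2<\infty$. So as $c$ goes from $0$ to $\infty$, the expression increases strictly from $re^{-s}\le e^{-1/2}$ to $r$. For each $r>b$ it equals $b$ at a unique $c(r)$, which is continuous in $r$. Write $g_r$ for the curve of $W_{r,c(r)}$.

We have $c(r)\to\infty$ as $r\downarrow b$, because $g_{W_{b,c}}(b)<b$ for every finite $c$. We also have $c(r)\to\infty$ as $r\to\infty$, because $b\le r\exp\{-r^2/2+r\sqrt{2c(r)}\}$. Concavity gives
$$(1-u/c)_+\le W_{r,c}(u)/W_{r,c}(0)\le1.$$
By dominated convergence, $g_r(2b)\to2b$ in both limits. In particular $g_r(2b)>b=g_r(r)$ eventually.

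By Lemma 1, this forces $g_r'(r)>0$ for $r$ near $b$, and $g_r'(r)<0$ for large $r$. By continuity, $g_r'(r)=0$ for some $r$. Lemma 1 then shows that $b(W^*)=g_r(r)=b$.

*Optimality.* Let $b(W)\le b$, and scale $W$ so that $EW=EW^*$, where the argument $U$ is suppressed. The inequality $g_W(r)\le g_{W^*}(r)$ reads $E[WY]\le E[W^*Y]$. Since $W\ge0$,
$$E[WW^*]\ge E[W(\lambda-Y)]\ge E[W^*(\lambda-Y)]=E(W^*)^2.$$
Therefore $EW^2\ge E(W^*)^2+E(W-W^*)^2$, which proves optimality and uniqueness. ∎

### Proof of Theorem 3

We begin with three facts. Write $u=m\rho+x$ and $S=2/\tau$, so that $s\le S$ corresponds to $r\le 2r_\alpha$.

First, Stirling's formula gives $p_m(m\rho)\sim1/(\rho A_d)$. For $x>-m\rho$,
$$\frac{p_m(m\rho+x)}{p_m(m\rho)}=\Big(1+\frac x{m\rho}\Big)^{m-1}e^{-x}\le e^{(\alpha-1/(m\rho))x},\tag{6}$$
and the left side tends to $e^{\alpha x}$. Let $W(u)=\omega(x-x_m)$ with $x_m\to x_0$, where $\omega$ is continuous and both $\omega e^{\alpha x}$ and $\omega^2e^{\alpha x}$ decay exponentially at $\pm\infty$. Dominated convergence gives
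$$\frac{V(W)}{A_d}\to\rho e^{-\alpha x_0}\frac{\int\omega^2e^{\alpha x}}{(\int\omega e^{\alpha x})^2},\qquad E_WU-m\rho\to x_0+\frac{\int x\omega e^{\alpha x}}{\int\omega e^{\alpha x}}.\tag{7}$$

Second, with $q=k(k-1)/(2m)$ we have $1-q\le m^k/(m)_k\le1-q+q^2$. Hence $\Lambda(my)=e^y\{1-y^2/(2m)\}+O(m^{-2})$, uniformly for bounded $y\ge0$. It follows that, for each $x$ and uniformly in $s\in[0,S]$,
$$D_s(x):=m\{e^{-\rho s}\Lambda(s(m\rho+x))-1\}\to sx-\rho^2s^2/2.\tag{8}$$
For fixed $K$, it also follows that $|D_s(x)|\le C(1+|x|)$ on $-m\rho\le x\le K$. By (2), with $s=r^2/2$,
$$g_W(r)/g_\alpha(r)=1+m^{-1}E_WD_s(U-m\rho).$$

Third, if $E_WY\le0$ and $\lambda>0$, then $\lambda EW\le E[W(\lambda-Y)_+]$. The Cauchy–Schwarz inequality gives
$$V(W)\ge\lambda^2/E(\lambda-Y)_+^2.\tag{9}$$

(a) Put $s^*=r_\alpha^2/2=1/(2\tau)$ and $x^*=2/\alpha+\rho^2s^*/2$. Then $\alpha x^*=2+\rho/4$.

If $b(W)\le b_\alpha$, then $g_W(r_\alpha)\le g_\alpha(r_\alpha)$. So (9) applies with $Y=D_{s^*}(U-m\rho)/s^*$ and $\lambda=2/\alpha$. The function $D_{s^*}$ is increasing, so for large $m$ the variable $(\lambda-Y)_+$ vanishes when $x>x^*+1$. By (6) and (8),
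$$E(\lambda-Y)_+^2\sim\frac1{\rho A_d}\int(x^*-x)_+^2e^{\alpha x}dx=\frac{2e^{\alpha x^*}}{\rho\alpha^3A_d}.$$
As $\rho\alpha=\tau$, we obtain $\liminf V_d^*(b_\alpha)/A_d\ge2\tau e^{-\alpha x^*}$.

Conversely, take $W(u)=(x_0-x)_+$ with $x_0<x^*$. By (7), $V(W)/A_d\to2\tau e^{-\alpha x_0}$. By (6) and (8), uniformly on $[0,S]$,
$$E_WD_s(U-m\rho)\to s(x_0-2/\alpha-\rho^2s/2),$$
and this limit is negative near $s^*$. Also $g_W\to g_\alpha$ uniformly on $[0,2r_\alpha]$, so $r_W\to r_\alpha$ by Lemma 1. Hence $b(W)=g_W(r_W)<g_\alpha(r_W)\le b_\alpha$ for large $m$. Let $x_0\uparrow x^*$.

(b) The conditions on $\beta$ make $\omega_\beta e^{\alpha x}$ and $\omega_\beta^2e^{\alpha x}$ decay exponentially at both ends. For $W(u)=\omega_\beta(x-x_0)$, the quantity $E_WU-m\rho$ is continuous in $x_0$, and by (7) it tends to $x_0+\bar x$. So for large $m$ it vanishes at some $x_m$, with $x_m\to-\bar x$. Take $\gamma_d=(2\pi)^{-d/2}e^{-m\rho-x_m}$. Theorem 1(c) gives the bias assertions, and (7) gives the variance.

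(c) By Theorem 1(b) and Lemma 2, the function $e^{-\rho s}E_W\Lambda(sU)$ is not strictly increasing on $[0,S]$. Its derivative is therefore nonpositive at some $s\in[0,S]$. This means that $E_WY\le0$ for
$$Y=m\{U\Lambda'(sU)-\rho\Lambda(sU)\}.$$
The series for $\Lambda$ gives $z\Lambda''+m\Lambda'=\Lambda$ and $\Lambda''\le\Lambda'/m$ for $z\ge0$. Thus $\Lambda'(z)\ge\Lambda(z)/(m+z/m)$, and $Y\ge\Lambda(sU)h(U)$, where
$$h(u)=m\Big(\frac u{m+Su/m}-\rho\Big)=\frac{x-\rho Su/m}{1+Su/m^2}.$$

Let $m\tau\ge S+2$. If $x\le S+2$, then $u\le m$, so $h(u)\ge-|x|-S$ and $\Lambda(su)\le e^S$. At $x=S+2$ we have $h\ge1$, and $h$ is increasing. Consequently
$$(1-Y)_+\le\{1+e^S(|x|+S)\}\,\mathbf 1\{x\le S+2\}.$$
By (6), $E(1-Y)_+^2\le C/A_d$ for large $d$, with $C$ depending only on $\alpha$. Apply (9) with $\lambda=1$. ∎

### Proof of Theorem 4

*Step 1. Reduction to entire functions.* Averaging $O^T\psi(Ox)$ over orthogonal matrices $O$ preserves (5) and does not increase the variance. So we may take $\psi(x)=xW(|x|^2/2)$, with $W\in L^2(p_m)$ real and $EW(U)=1$. Formulas (1) and (2) remain valid for such $W$.

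The Laguerre polynomials $L_k=L_k^{(m-1)}$ form an orthogonal basis of $L^2(p_m)$. They satisfy [19, Chapter V]
$$EL_k(U)^2=\frac{(m)_k}{k!},\qquad e^{-s}\Lambda(su)=\sum_k\frac{(-s)^kL_k(u)}{(m)_k}.$$
Thus $W=\sum(-1)^kk!\,G_kL_k$ corresponds to $G_W(s)=G(s)=\sum G_ks^k$, and
$$V(W)=\|G\|^2:=\sum_kG_k^2\,k!\,(m)_k.\tag{10}$$
Hence $\mathcal V_d(b)$ is the infimum of $\|G\|^2$ over real power series for which $g(r)=rG(r^2/2)$ satisfies $g'(0)=1$ and $|g|\le b$ on $\mathbb R$. Call such series feasible. By the Cauchy–Schwarz inequality, a series of finite norm is entire, with
$$|G(s)|\le\|G\|\,e^{|s|^2/(2m)}.\tag{11}$$
Put $L=3\pi/4$ and $N_0=\{m/(32b^4)\}^{1/3}$. We must show that $\log\mathcal V_d(b)\sim2LN_0$.

*Step 2. The obstacle problem.* On the strip $|\operatorname{Im}v|<\pi/2$, where $\operatorname{Re}\cosh v>0$, define
$$z(v)=\frac{\sinh v}{\sqrt{\cosh v}},\qquad F(v)=3v+\tfrac12\sinh2v.$$
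The map $z$ is injective. Indeed $z^2=\cosh v-1/\cosh v$, and $w\mapsto w-1/w$ is injective on the right half plane. So $z$ determines $\cosh v$, then $\sinh v$, and then $v$. Moreover $z$ maps $\mathbb R$ onto $\mathbb R$, $|z|\to\infty$ as $|\operatorname{Re}v|\to\infty$, and $dF/dz=4$ at the origin.

Let $a=\cosh(2\operatorname{Re}v)$ and $t=\pi/2-2\operatorname{Im}v$, and suppose that $-1/2\le t\le\pi/2$. Then
$$|z|^4=\frac{(a-\sin t)^2}{2(a+\sin t)},\qquad \operatorname{Im}F=L-\frac{3t}2+\frac{a\cos t}2\ge0.$$
Subtracting,
$$2(L+|z|^4-\operatorname{Im}F)=3(t-\sin t)+a(1-\cos t)+\frac{4\sin^2t}{a+\sin t}.$$
The right side vanishes at $t=0$ and is nonnegative for $t\ge0$. It is also nonnegative for $-1/2\le t<0$, since there $3(t-\sin t)\ge-t^2/4$ and $1-\cos t\ge t^2/3$. By conjugation symmetry,
$$|\operatorname{Im}F|\le L+|z|^4\ \text{ for }|\operatorname{Im}v|\le\tfrac{\pi+1}4,\quad\text{with equality when }|\operatorname{Im}v|=\tfrac\pi4.\tag{12}$$

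Let $\Omega$ be the image of $|\operatorname{Im}v|<\pi/4$. Define $\Phi(z)=|\operatorname{Im}F|$ on $\Omega$, and $\Phi(z)=L+|z|^4$ elsewhere. This function is continuous, and subharmonic off $\partial\Omega$. Near a point of $\partial\Omega$, (12) shows that $\Phi$ majorizes the subharmonic function $|\operatorname{Im}F|$, with equality at that point. So $\Phi$ is subharmonic on $\mathbb C$. It vanishes on $\mathbb R$, and $0\le\Phi\le L+|z|^4$.

*Step 3. The lower bound.* Fix $0<\lambda<1$, and put $N=\lambda N_0$ and $\kappa=(8mN)^{1/4}=4bN\lambda^{-3/4}$. Suppose that, for infinitely many $d$, some feasible $G$ has $\|G\|\le e^{LN}/N^2$. Put $f(z)=g(\kappa z)/b$. Then $|f|\le1$ on $\mathbb R$ and $f'(0)=4N\lambda^{-3/4}$. By (11), for large $d$,
$$|f(z)|\le\tfrac12|z|\,e^{N(L+|z|^4)}.$$

Consider $f(z(v))e^{iNF(v)}/\cosh v$ on the strip $0\le\operatorname{Im}v\le\pi/4$. There $|z(v)|\le2|\cosh v|$, so by (12) this function is bounded by $1$ on both edges. Inside the strip its modulus is at most $\exp\{O(e^{2|\operatorname{Re}v|})\}$. The Phragmén–Lindelöf principle for a strip of width $\pi/4$ allows any exponent below $4$ in place of $2$, so the bound $1$ holds throughout. By symmetry,
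$$|f(z(v))|\le|\cosh v|\,e^{N|\operatorname{Im}F(v)|}\qquad(|\operatorname{Im}v|\le\pi/4).$$

When $z(v)=\zeta/N$, we have $v\to0$ and $NF(v)\to4\zeta$, locally uniformly in $\zeta$. By Montel's theorem, a subsequence of the functions $f(\zeta/N)$ converges to an entire function $f_\infty$ with
$$|f_\infty(\zeta)|\le e^{4|\operatorname{Im}\zeta|},\qquad f_\infty'(0)=4\lambda^{-3/4}>4.$$
This contradicts Bernstein's inequality [3, Chapter 11]: an entire function of exponential type at most $4$, bounded by $1$ on $\mathbb R$, has derivative bounded by $4$ on $\mathbb R$. Letting $\lambda\uparrow1$ gives $\liminf\log\mathcal V_d(b)/(2LN_0)\ge1$.

*Step 4. Nearly extremal functions.* We claim that for every $\delta\in(0,1)$ there is a constant $C$ such that, for all large $N$, some odd entire function $f$, real on $\mathbb R$, satisfies
$$\sup_{\mathbb R}|f|\le1,\qquad f'(0)\ge4(1-\delta)N,\tag{13}$$
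$$\log|f(z)|\le N\min\{(1+\delta)(L+|z|^4),\ C(1+|z|^2)\}.\tag{14}$$

We first reduce the growth of $\Phi$. Write $y=\operatorname{Im}z$. In a half disc centred at $0$ with radius $T=2(1+|z|)$, the harmonic measure of the arc at $z$ is $O(|y|/T)$. Hence $\Phi(z)\le C_0|y|(1+|z|)^3$ for an absolute constant $C_0$.

For $R\ge1$ and $|z|\ge R$, put
$$h_R(z)=36C_0R^3|\operatorname{Im}(z+R^2/z)|=36C_0R^3|y|(1-R^2/|z|^2).$$
Let $\Phi_R$ equal $\Phi$ on $|z|\le R$, $\max(\Phi,h_R)$ on $R\le|z|\le2R$, and $h_R$ on $|z|\ge2R$. We have $h_R\le\Phi$ on the inner circle and $\Phi\le h_R$ on the outer one, so $\Phi_R$ is continuous and subharmonic. Also $\Phi_R\le36C_0R^3|y|$ everywhere.

Let $\bar\Phi$ be the average of $\Phi_R$ over $R=2,4,\dots,2^J$. It equals $\Phi$ on $|z|\le2$. The sum of $R^3$ over these radii with $R<|z|$ is at most $2|z|^3$, so
$$\bar\Phi\le L+(1+72C_0/J)|z|^4,\qquad \bar\Phi\le 36C_08^J|y|.$$
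Put $\Psi=\bar\Phi+2\sigma y^2$, which is subharmonic. Fix $J$ large and $\sigma>0$ small, so that $\Psi\le(1+\delta/2)(L+|z|^4)$. Constants below may depend on $\delta$ but not on $N$.

Let $\nu=4(1-\delta/2)$. Since $dF/dz=4$ at $0$, there is $\eta\in(0,1)$ with $\Phi\ge\nu|y|$ on $|z|\le2\eta$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $|z|\le\eta$ and supported in $|z|\le2\eta$. Define
$$f_0(z)=\chi(z)\sin(N\nu z)\,e^{-\sigma Nz^2}.$$
Then $|f_0|\le1$ on $\mathbb R$. On the support of $\chi$, the holomorphic factor has modulus at most $e^{N(\Psi-\sigma|z|^2)}$. Hence $|f_0|\le e^{N\Psi}$ and $|\bar\partial f_0|\le Ce^{N\Psi-\sigma\eta^2N}$.

Hörmander's theorem [9, Theorem 4.4.2] states that, for subharmonic $\varphi$, the equation $\bar\partial f_1=h$ has a solution with
$$\int_{\mathbb C}|f_1|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|h|^2e^{-\varphi}$$
whenever the right side is finite. Apply it with $\varphi=2N\Psi$ and $h=\bar\partial f_0$. The right side is $O(e^{-2\sigma\eta^2N})$, and $f_0-f_1$ is entire.

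Let $D$ be the disc of radius $1/N$ about $z$. Averaging the Cauchy–Pompeiu formula over concentric discs in $D$ gives
$$|f_1(z)|\le C\Big(N\|f_1\|_{L^2(D)}+N^{-1}\sup_D|\bar\partial f_0|\Big)\le CN(1+|z|^2)\exp\Big(N\sup_D\Psi-\sigma\eta^2N\Big).$$
For $|y|\le1/N$ we have $N\sup_D\Psi\le C$. So $|f_1|/(1+|z|^2)$ is exponentially small on this strip. As $f_1$ is holomorphic near $0$, Cauchy's estimate gives $f_1'(0)=o(1)$.

The entire function $f_2=(f_0-f_1)e^{-z^2}$ therefore satisfies $\sup_{\mathbb R}|f_2|\le1+o(1)$ and $f_2'(0)=N\nu+o(1)$. By the bounds on $\Psi$ and $\bar\Phi$, it satisfies (14) for large $N$. Replace it by
$$\tfrac14\big\{f_2(z)-f_2(-z)+\overline{f_2(\bar z)}-\overline{f_2(-\bar z)}\big\},$$
and divide by $\max(1,\sup_{\mathbb R}|f_2|)$. This proves the claim.

*Step 5. The upper bound.* Fix $\lambda>1$ and put $N=\lambda N_0$. Choose $\delta$ so small that
$$\vartheta=(1+\delta)(1-\delta)^{-4}\lambda^{-3}<1.$$
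Take $f$ from Step 4, and set $\kappa=bf'(0)$ and $g(r)=bf(r/\kappa)$. Since $g$ is odd, we can write $g(r)=rG(r^2/2)$, and this $G$ is feasible. For $|s|\ge1/2$, (13) and (14) give
$$|G(s)|\le b\exp\Big\{(1+\delta)LN+\frac{\vartheta|s|^2}{2m}\Big\},\qquad |G(s)|\le e^{C_1(N+|s|/N)}.$$

For $1\le k\le N^2$, use Cauchy's estimate with the first bound on the circle $|s|^2=km/\vartheta$. With $k!\le e\sqrt k\,(k/e)^k$, this gives
$$G_k^2\,k!\,(m)_k\le eb^2e^{2(1+\delta)LN}\sqrt k\,\{\vartheta(1+k/m)\}^k.$$
Since $N^2=o(m)$, these terms sum to $O(e^{2(1+\delta)LN})$.

For $k>N^2$, use the second bound on the circle $|s|=Nk$. This gives $|G_k|\le\{C_2/(Nk)\}^k$. As $m=O(N^3)$,
$$G_k^2\,k!\,(m)_k\le\Big\{\frac{C_2^2(m+k)}{N^2k}\Big\}^k\le(C_3/N)^k,$$
and these terms sum to $o(1)$.

By (10), $\log\mathcal V_d(b)\le2(1+\delta)\lambda LN_0+O(1)$. Let $\delta\downarrow0$ and then $\lambda\downarrow1$. Together with Step 3 this gives
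$$\log\mathcal V_d(b)\sim2LN_0\sim\frac{3\pi}8\,d^{1/3}b^{-4/3}.\qquad∎$$
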